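# One Bit per Message: Learning Design Models with a Fixed Synchronization Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message-passing automaton (MPA) learned from scenarios attaches control data to its messages that no scenario shows. We ask whether the size of this data can be fixed before learning starts. For two processes, one bit per message suffices for every regular MSC language, whatever its channel bound, and the MPA can be deterministic. For three processes, a number of bits that depends only on the message alphabet suffices, but no such bound holds for deterministic MPA. For four processes and at least two message contents, no fixed number of bits gives a learnable class. We also show that universally bounded product MPA are learnable only when there is a single message content, which settles a problem of Bollig, Katoen, Kern and Leucker.

## 1 Introduction

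Scenarios, drawn as message sequence charts (MSCs), say which messages the processes of a system exchange. An implementation usually has to transmit more, because a process may depend on choices that it cannot observe. Message-passing automata (MPA) model the additional data by *synchronization messages*, which travel with the visible ones.

Bollig, Katoen, Kern and Leucker [5, 6] extended Angluin's algorithm [2] to infer MPA from scenarios. Their results concern two extremes. With an unrestricted synchronization alphabet, universally bounded MPA are learnable. Product MPA have no control data at all. For these, learnability is shown in [5] under the additional assumption of deadlock-freedom, and the general case is left open.

A designer is typically between these extremes, since the message format is fixed and has a few spare bits. So we ask: *is there a number of control bits per message that suffices for whatever regular language will be learned, and can one learn within a given number of bits?* The table gives the number of bits that is necessary and sufficient to implement all ∀-regular MSC languages.

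| | 2 processes | 3 processes | 4 or more |
|---|---|---|---|
| MPA | 1 | $\Theta(1+\log\lvert Msg\rvert)$ | no bound |
| deterministic MPA | 1 | no bound | no bound |

The upper bounds depend neither on the channel bound nor on the size of the specification. They are effective and yield new learnable classes. In the other direction, we exclude every learning setup for universally bounded product MPA and, from four processes on, for every fixed synchronization alphabet.

The known translations of regular MSC languages into MPA [10, 11, 13] use synchronization alphabets that grow with the channel bound and the specification. More recent translations [4] do not limit these alphabets either. Bollig and Leucker [7] showed that additional synchronization messages add expressive power. The last column of the table is a separation of their kind, and we do not claim it as new. The other two columns and the results on learnability are, to our knowledge, new. The undecidability theorem of Alur, Etessami and Yannakakis [1] is used in [5] to exclude one particular learning setup for product MPA. Our reduction develops the idea behind that theorem. Later work on learning concurrent systems [12, 17] treats synchronous models.

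Several ideas come from elsewhere. Crespi Reghizzi and San Pietro [9] spread the code of a state over a long factor of a word, using self-synchronizing markers. We use this device too, but must also transmit the order of events, which only the executing process knows. The lower bounds for three processes adapt the discrepancy method for number-on-the-forehead protocols [3, 8] and the richness method [15].

Sections 2 and 3 recall MSCs and MPA. Section 4 establishes the table, and Section 5 turns to learning.

## 2 Message Sequence Charts

We use the model of [5]. There is a finite set $Proc=\{1,2,\dots\}$ of at least two processes and a nonempty finite set $Msg$ of message contents. The set $Ch$ contains a FIFO channel $(p,q)$ for all $p\ne q$. An *MSC* $M$ consists of a finite sequence $M{\upharpoonright}p$ of send and receive events for each process $p$. On every channel, the sequence of contents sent equals the sequence received. We call these the *channel sequences* of $M$. The $i$-th send and the $i$-th receive on a channel form a *message*. The process orders and the messages must generate a partial order.

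The set of linearizations of $M$ is $Lin(M)$. A linearization is *$B$-bounded* if no channel ever holds more than $B$ messages, and $Lin^B(M)$ is the set of these. The MSC is *∀B-bounded* if all its linearizations are $B$-bounded, and *∃B-bounded* if one is. These notions extend to languages. A language is *∀-bounded* if it is ∀B-bounded for some $B$.

**Definition 1 (Regularity).** An MSC language $\mathcal L$ is *∀-regular* if $Lin(\mathcal L)$ is regular. It is *∃-regular* if, for some $B$, it is ∃B-bounded and $Lin^B(\mathcal L)$ is regular.

Such languages are given by finite automata. A ∀-regular language is ∀-bounded, with a computable bound, and hence ∃-regular.

**Definition 2 (Round).** A *round* is an MSC with a least and a greatest event, both on process 1. For $u,v\in Msg^+$, let $R(u,v)$ be the round in which process 1 sends $u$ to process 2 and then receives $v$, while process 2 receives $u$ and then sends $v$.

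A concatenation of rounds satisfies $Lin(R_1\cdots R_n)=Lin(R_1)\cdots Lin(R_n)$. A regular set of sequences over finitely many rounds therefore defines, effectively, a ∀-regular language.

**Lemma 1.** *Let the letters of a word be classified into kinds. Label each letter with the kind of its successor, and label the last letter arbitrarily. Then the word is determined by the kind of its first letter and by the subsequence of labeled letters of each kind.*

*Proof:* The length is known. At each step, the next letter is the first unused letter of the kind just indicated. □

## 3 Message-Passing Automata

**Definition 3 ($s$-MPA).** An *MPA* $\mathcal A$ consists of

- a nonempty finite set $Sync$ of synchronization messages,
- for each process $p$, a finite transition system $\mathcal A_p$ with an initial state, whose transitions carry an action of $p$ and an element of $Sync$, and
- a set $F$ of global final states, which are tuples of local states.

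It is an *$s$-MPA* if $|Sync|\le s$. A *product MPA* is a 1-MPA in which $F$ is a Cartesian product. An MPA is *deterministic* if every local state has at most one transition for each send action, and at most one for each pair of a receive action and a synchronization message.

A *run* on $M$ labels every message with an element of $Sync$ and gives, for each $p$, a path of $\mathcal A_p$ from its initial state that reads the labeled projection onto $p$. It is accepting if the tuple of end states is in $F$. This defines the language $\mathcal L(\mathcal A)$, whose boundedness properties we also attribute to $\mathcal A$. Restricting the channels to capacity $B$ gives a finite automaton for $Lin^B(\mathcal L(\mathcal A))$. The next lemma is immediate from the definition of a run.

**Lemma 2 (Pasting).** *Let $M$ be an MSC with labeled messages, and let $f\in F$. If each labeled projection of $M$ occurs in some run that ends in $f$, then $M$ is accepted.*

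In nondeterministic MPA we allow local ε-moves. They are removed as usual, by adding to $F$ all tuples from which ε-moves lead into $F$. Consequently, the languages of $s$-MPA are effectively closed under union: each process guesses which automaton to run, and $F$ checks that the guesses agree.

*Example 1.* No 1-MPA accepts the ∀-regular language $\mathcal L=\{R(a,a),R(aa,a)\}^*$. Let $S=R(aa,a)R(a,a)$ and $C=R(a,a)R(aa,a)$. Taking process 1 from $S$ and process 2 from $C$ gives an MSC $X$. Suppose a 1-MPA accepts $\mathcal L$, and put $t=|F|$. Two MSCs $S^iC^{t-i}$ and $S^jC^{t-j}$ with $i>j$ are accepted in the same final state. By Lemma 2, $S^jX^{i-j}C^{t-i}$ is accepted too. But throughout $\mathcal L$, the $m$-th event of process 1 is a send exactly when the $m$-th event of process 2 is a receive, and $X$ violates this.

## 4 Implementations with Few Synchronization Messages

### 4.1 Two Processes

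With nondeterminism, one process can be told everything. The argument works for any client–server system.

**Proposition 1.** *Let $\mathcal L$ be ∃-regular, and suppose that every message of every MSC in $\mathcal L$ has one end on process 1. Then one can compute a 2-MPA for $\mathcal L$.*

*Proof:* Each message has exactly one event on a process $q\neq1$. Label the message 1 if this event is directly followed on $q$ by a receive, and 0 otherwise. The number of labels 1 on $q$ equals the number of receives of $q$, unless $q$ starts with a receive, in which case it is one less. By Lemma 1, the labeled channel sequences thus determine $M{\upharpoonright}q$.

With $B$ as in Definition 1, the correctly labeled words of $Lin^B(\mathcal L)$ form a regular language. Process 1 accepts its projection onto process 1. Every other process communicates only with process 1 and checks its own labels. All of $\mathcal L$ is accepted. Conversely, an accepted MSC has the same labeled projection onto process 1 as some $M\in\mathcal L$. It therefore has the same labeled channel sequences, and so it equals $M$. □

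A deterministic process can pass on information only when it sends, and it may send too rarely to report the order of its events. We therefore divide the work. The processes report on each stretch of the execution from opposite ends, and their reports meet.

Let $Proc=\{1,2\}$. Both projections of an MSC $M$ have the same length. Let $w(M)$ be the word whose $i$-th letter is the pair of their $i$-th actions. Let $d(i)$ be the number of sends among the first $i$ events of one process, minus the number of receives among the first $i$ events of the other. This is the total number of sends in the two prefixes minus $i$, so it does not matter which process is named first.

**Lemma 3.** *Let $\mathcal L$ be ∀-regular and ∀B-bounded, and let $M\in\mathcal L$.*

*(a) The language $w(\mathcal L)$ is effectively regular.*

*(b) No process of $M$ has $B+1$ consecutive sends or $B+1$ consecutive receives.*

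*(c) $|d(i)|\le 2B$ for all $i$.*

*Proof:* In a prefix of a linearization, the numbers of events of the two processes differ by the difference of the channel lengths, hence by at most $B$. An automaton reading $w(M)$ can thus buffer $B+1$ actions per process and feed them, in a guessed order, to an automaton for $Lin(\mathcal L)$. This gives (a).

Consecutive sends of a process can be scheduled with no other event in between, and so can consecutive receives. This gives (b).

For (c), take a prefix with exactly $i$ events of process 1. Channel $(1,2)$ holds at most $B$ messages, and the number of events of process 2 is within $B$ of $i$. □

**Proposition 2.** *For every ∀-regular language $\mathcal L$ over two processes, one can compute a deterministic 2-MPA accepting $\mathcal L$.*

*Proof:* Let $B\ge1$ be a channel bound for $\mathcal L$. Let $\mathcal C$ be a complete DFA for $w(\mathcal L)$, with states $Q$, initial state $q_0$ and transition function $\delta$.

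*Parameters.* A *pattern* is a word in $\{!,?\}^{g+1}$ without $B+1$ equal consecutive letters. If $B+1$ divides $g+1$, there are at most $(2^{B+1}-1)^{(g+1)/(B+1)}$ patterns. Choose such a $g$ so large that both this number and $|Q|^{|Q|}$ are at most $2^{g-1}$. A *codeword* is a string of $g$ bits that begins with 1. Fix injective encodings of the patterns and of the maps $Q\to Q$ by codewords. Put
$$r=4B+6g,\qquad T=r(g+1).$$

Each process divides its events into *epochs* of length $T$, and each epoch into $r$ *slots* of length $g+1$. It blocks if it violates Lemma 3(b). Every complete slot then has a pattern and contains a send and a receive. So a complete epoch has at least $r$ sends and at least $r$ receives.

*Frames.* The bits that a process sends in epoch $j$ form its *frame* $j$. They are an initial part of
$$0^g\,c_0\,c_1\cdots c_r\,111\cdots$$
The codewords $c_1,\dots,c_r$ encode the patterns of its slots in epoch $j-1$. Process 1 lists them from first to last, and process 2 from last to first. The codeword $c_0$ is specified below. Any codeword left unspecified is $1^g$.

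*Locating frames.* Every 1 in a frame, except the first, has another 1 among the $g$ preceding bits. The factor $0^g1$ therefore occurs in the bit stream only at the beginning of a frame. It does occur there if the epoch is complete.

Write $d_j=d(jT)$, so $d_0=0$. If a process has $m$ receives in its first $j$ epochs, then the partner's frame $j+1$ starts after bit number $m+d_j$. At the end of epoch $j+1$, for $j\geq 1$, the process already knows $d_{j-1}$ and thus the start of the partner's frame $j$. It looks for the next occurrence of $0^g1$ among the bits received, which reveals $d_j$. It blocks if there is none or if $|d_j|>2B$.

On an MSC of $\mathcal L$ it never blocks, by Lemma 3(c) and because epoch $j+1$ contains at least $r\ge 2B+g+1$ receives. From now on, consider any MSC on which neither process blocks. The computed values $d_j$ are then correct and at most $2B$ in absolute value.

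*The reports meet.* At the end of its epoch $j+2$, each process knows both frames numbered $j+1$. Their lengths satisfy
$$k_1+k_2=T+d_{j+1}-d_j\ge T-4B.$$
The frame of process $p$ contains $i_p=\min(r,\lfloor k_p/g\rfloor-2)\geq0$ complete codewords of patterns. We have $i_1+i_2\ge r$. This is clear if one of them is $r$, and otherwise
$$i_1+i_2\ \ge\ \frac{r(g+1)-4B}{g}-6\ =\ r.$$

Thus process 2 knows the patterns of process 1 in the first $i_1$ slots of epoch $j$, and process 1 knows the patterns of process 2 in all remaining slots. Counting forward from $d_{j-1}$, or backward from $d_j$, each process can match these events of its partner with its own events. The latter lie in epochs $j-1$ to $j+1$, because $2B\le r$. This supplies the message contents. Hence the factor $w_j$ of $w(M)$ that belongs to epoch $j$ splits as $w_j'w_j''$, where process 2 knows $w_j'$ and process 1 knows $w_j''$.

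*Running $\mathcal C$.* Process 2 encodes the map $\delta(\cdot,w_j')$ as the codeword $c_0$ of its frame $j+3$. Process 1 has this frame at the end of its epoch $j+4$. It then updates a register from $\delta(q_0,w_1\cdots w_{j-1})$ to $\delta(q_0,w_1\cdots w_j)$.

Apart from this register, a process needs to store only its current epoch and its last six complete epochs, with their bits and the corresponding values $d_j$. This defines finite deterministic local automata.

At the end of $M$, both processes have completed the same number $J$ of epochs. The register accounts for the first $\max(J-4,0)$ of them, and the rest of $w(M)$ can be read off the two local states. Let $F$ consist of the pairs for which $\mathcal C$, started in the state in the register, accepts this rest. Then $M$ is accepted iff no process blocks and $w(M)\in w(\mathcal L)$, that is, iff $M\in\mathcal L$. □

With Example 1, we obtain:

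**Theorem 1.** *Over two processes, every ∃-regular language is accepted by a 2-MPA, and every ∀-regular language by a deterministic 2-MPA. Both constructions are effective, and the number 2 is optimal.*

### 4.2 Three Processes

Let $Proc=\{1,2,3\}$. Now a process may miss arbitrarily long parts of an execution. What helps is that any two pairs of processes have a process in common. We first solve a version of the problem for words.

Let $\Gamma=Ch\times X$ for a nonempty finite set $X$. A letter with channel $(p,q)$, possibly carrying a label, *involves* $p$ and $q$. The *projection* of a word onto $p$ keeps the letters that involve $p$. Consider triples $(w_1,w_2,w_3)$ in which all letters of $w_p$ involve $p$. Such a triple *matches* if, for every channel $(p,q)$, the letters of that channel form the same sequence in $w_p$ and $w_q$. A *local test* is a triple of regular languages $(K_1,K_2,K_3)$. It is *passed* if $w_p\in K_p$ for all $p$.

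**Lemma 4.** *There is a constant $\kappa$ with the following property. For every $X$ and every regular $W\subseteq\Gamma^*$, one can compute a set $\Lambda$ of at most $\kappa|X|$ labels and finitely many local tests over $\Gamma\times\Lambda$ such that:*

*(a) every $w\in W$ has a labeling whose projections pass one of the tests;*

*(b) every matching triple that passes one of the tests consists of the projections of a labeling of some $w\in W$.*

*Proof:* Let $\mathcal N$ be a finite automaton for $W$ with at most $2^k$ states, $k\ge1$, and put $T=6k$. Each word of $W$ shorter than $T$ gets a fixed labeling and its own test, made of three singletons. For the other words, a label has three parts.

*Annotations.* A *block structure* factorizes a word into blocks and assigns to each block two different processes, its *leader* and its *helper*. Each block must contain a *shared* letter, meaning one that involves both. The *annotation* of a letter records

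- the leader and helper of its block, and those of the next block ($\bot$ if there is none),
- whether its block is the first,
- the channel of the first letter of its block, and
- for each $p$, whether it is the first letter of its block that involves $p$.

The sequences of pairs (channel, annotation) that arise from block structures form a regular language, which depends on neither $X$ nor $W$. Fix a DFA $D$ for it.

*Pointers.* A *pointer* $\nu$ has components $\nu_1,\nu_2,\nu_3,\nu_*\in Ch\cup\{\bot\}$ and a state $\nu_D$ of $D$. It is meant to describe a gap in the word: $\nu_*$ is the channel of the next letter, $\nu_p$ is the channel of the next letter involving $p$, and $\nu_D$ is the state reached so far. If $\nu_*=\bot$, we require that all $\nu_p$ are $\bot$ and that $\nu_D$ is final.

A letter $e$ carries two pointers $e^-$ and $e^+$. If its channel is $(p,q)$ and $o$ is the third process, we require
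$$e^-_*=e^-_p=e^-_q=(p,q),\qquad e^-_o=e^+_o,$$
and that $D$ moves from $e^-_D$ to $e^+_D$ on the channel and annotation of $e$.

There is one test for each pointer $\iota$ such that $\iota_D$ is initial. For $w_p=e_1\cdots e_m$, put $e_0^+=\iota$. Process $p$ checks, for $0\le i\le m$:

1. $(e_i^+)_p$ is the channel of $e_{i+1}$, or $\bot$ if $i=m$.
2. If $(e_i^+)_*$ is a channel with $p$ as one end, then $i<m$ and $e_{i+1}^-=e_i^+$.

We claim that a matching triple satisfying these conditions comes from one word whose pointers are chained. We build this word by removing letters from the fronts of the $w_p$. Let $\nu$ be the outgoing pointer of the letter removed last, and $\nu=\iota$ at the start. The invariant is that $\nu_p$ is the channel of the first remaining letter of $w_p$, or $\bot$ if none remains. It holds initially by condition 1.

If $\nu_*=\bot$, all three words are exhausted. Otherwise, one end $p$ of the channel $\nu_*$ is involved in the letter removed last. (At the start, take either end.) By condition 2, the first remaining letter $e$ of $w_p$ has $e^-=\nu$. For the other end $q$, this gives $\nu_q=\nu_*$, so the first remaining letter of $w_q$ has the same channel as $e$. Since the triple matches, it equals $e$. Remove $e$ from both words. The invariant persists for $p$ and $q$ by condition 1, and for the third process because its component is unchanged. This proves the claim.

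In the resulting word, $e^+_*$ is the channel of the successor of $e$. Moreover, $D$ accepts, so the annotations describe a block structure. Every process can delimit the blocks in its projection.

*Payloads.* Each shared letter also carries one bit and one *entry*, which is blank or an element of $\Gamma\times(Ch\cup\{\bot\})$. The following is checked for every block.

3. Leader and helper each see at most $2T$ letters of the block, of which at least $2k$ are shared. The first $2k$ bits name two states $z,z'$ of $\mathcal N$. In the first block $z$ is initial, and in the last block $z'$ is final.
4. A process that is leader or helper both in this block and in the next checks that $z'$ is the first state named in the next block.
5. The helper checks that the nonblank entries list, in order, the letters $e$ of the block that do not involve the leader, each given by its $\Gamma$-part and $e^+_*$. All these letters involve the helper.
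6. The leader rebuilds the block from its own letters and this list, by Lemma 1 with channels as kinds. It checks that $\mathcal N$ can read the block from $z$ to $z'$.

These checks need only finite memory. A process as in condition 4 always exists, and it sees both blocks because each has a shared letter. If the checks succeed, the paths in condition 6 therefore combine into an accepting run of $\mathcal N$. This proves (b).

For (a), cut $w$ into blocks with lengths between $T$ and $2T$. In each block, let leader and helper be two processes that share the most letters. They share at least $T/3=2k$ letters, and at least as many as there are letters not involving the leader. So there is room for the states of an accepting run and for the list.

Only the entries depend on $X$, and no part of the label set depends on $W$. Hence $|\Lambda|\le\kappa|X|$. □

**Proposition 3.** *There is a constant $c$ such that, for every ∃-regular language $\mathcal L$ over three processes, one can compute an MPA for $\mathcal L$ with $|Sync|\le c\,|Msg|$.*

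*Proof:* Let $B$ be as in Definition 1. By closure under union, we may assume that for each process the channel of its first event, or the fact that it has none, is the same throughout $\mathcal L$.

*Decorate* each message with the channel of the next event of its sender and the channel of the next event of its receiver. Decorated contents lie in $X=Msg\times(Ch\cup\{\bot\})^2$. By Lemma 1, an MSC with the prescribed first channels is determined by its decorated channel sequences.

The correctly decorated words of $Lin^B(\mathcal L)$ form a regular language. Deleting all sends turns it into a regular language $W\subseteq(Ch\times X)^*$. Apply Lemma 4 and put $Sync=(Ch\cup\{\bot\})^2\times\Lambda$. We build one MPA for each test and take their union.

Process $p$ checks its first channel and its part of the decoration. It also feeds letters to an automaton for $K_p$. A received letter is fed at once. A sent letter is copied to an internal FIFO queue of capacity $B$, one for each outgoing channel, and is fed from there by a later ε-move. Acceptance requires empty queues and that the fed word is in $K_p$.

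Let $M\in\mathcal L$. Choose a $B$-bounded linearization, and label the corresponding word of $W$ by Lemma 4(a). Let each sender feed a letter at the moment when it is received in this linearization. The fed words are the three projections, so $M$ is accepted.

Conversely, the words fed in an accepting run on an MSC $M'$ match. By Lemma 4(b), $M'$ has the decorated channel sequences of some $M\in\mathcal L$. Hence $M'=M$. □

In contrast to Theorem 1, the dependence on $Msg$ is unavoidable.

**Proposition 4.** *Over three processes, there is a ∀-regular language such that every $s$-MPA accepting it has $s^{12}\ge|Msg|/64$.*

*Proof:* We may assume $|Msg|\ge2$. Identify a subset of $Msg$ with a field $\mathbb F$ of characteristic 2 and size $n>|Msg|/2$. Let $\lambda:\mathbb F\to\mathbb F_2$ be linear and nonzero. Consider the round in which 1 sends $x$ to 2, then 2 sends $y$ to 3, and then 3 sends $z$ to 1, with all events totally ordered. Call it *allowed* if $\lambda(xyz)=0$. At least half of these rounds are allowed. Let $\mathcal L$ consist of all concatenations of allowed rounds.

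Describe $t$ rounds by $x,y,z\in\mathbb F^t$, and put $\chi(x,y,z)=(-1)^{\sum_i\lambda(x_iy_iz_i)}$. Take an $s$-MPA for $\mathcal L$, and fix the $3t$ synchronization messages and a final state. The set of triples accepted with these data has an indicator function of the form $\alpha(x,z)\beta(x,y)\gamma(y,z)$. Since $\chi=1$ on this set, its density is $\mu=\mathbb E[\chi\alpha\beta\gamma]$.

Apply the Cauchy–Schwarz inequality over $(y,z)$, which removes $\gamma$ and duplicates $x$. Apply it again over $(x,x',z)$, which removes $\alpha$ and duplicates $y$. The remaining factors $\beta$ do not depend on $z$, so
$$\mu^4\le\mathbb E_{x,x',y,y'}\Big|\,\mathbb E_z(-1)^{\sum_i\lambda((x_i+x_i')(y_i+y_i')z_i)}\Big|\le(2/n)^t.$$
The last step holds because the inner average vanishes unless $(x_i+x_i')(y_i+y_i')=0$ for all $i$.

These sets cover all accepted triples, so $2^{-t}\le|F|\,s^{3t}(2/n)^{t/4}$. Taking $t$-th roots and letting $t\to\infty$ gives $s^{12}\ge n/32$. □

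Nondeterminism is unavoidable as well.

**Proposition 5.** *For every $Msg$ and every $s$, some ∀-regular language over three processes is accepted by no deterministic $s$-MPA.*

*Proof:* All messages have content $a$. Let $n=2^b$. For $x\subseteq\{0,1\}^b$ and $y\in\{0,1\}^b$, define a round as follows.

- Processes 1 and 2 spell out the $n$ characteristic bits of $x$, using $R(a,a)$ for 0 and $R(aa,a)$ for 1.
- Process 1 sends $b$ messages to 3 and one to 2. After receiving the latter, process 2 sends $b$ messages to 3.
- Process 3 receives these in $b$ pairs, each with one message from either sender. The $i$-th bit of $y$ fixes the order within the $i$-th pair.
- Process 3 sends one message to 1, which receives it.

Let $\mathcal L$ consist of all concatenations of such rounds with $y\in x$, and suppose a deterministic $s$-MPA accepts it. Describe $t$ rounds by tuples $\bar x,\bar y$. The *transcript* of an accepting run consists of its final state and the labels of the $(2b+1)t$ messages of process 3. By determinism, $\bar x$ and the $t$ labels sent by process 3 determine all labels sent by 1 and 2. So a fixed $\bar x$ has at most $s^t|F|$ transcripts.

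At least $2^{(n-1)t}$ tuples $\bar x$ have $|x_i|\ge n/2$ for all $i$. For each of them, choose a transcript that occurs with at least $(n/(2s))^t/|F|$ tuples $\bar y$. Some transcript is chosen by a set $U$ of tuples $\bar x$ with
$$|U|\ge 2^{(n-1)t}\big/\big(s^{(2b+1)t}|F|\big).$$
Let $V$ be the set of all $\bar y$ that occur with this transcript, and let $V_i$ be its $i$-th projection. By Lemma 2, all pairs in $U\times V$ are accepted. Thus $V_i\subseteq x_i$ for all $\bar x\in U$. By the inequality of arithmetic and geometric means,
$$\log_2|U|\ \le\ nt-\sum_i|V_i|\ \le\ nt-t|V|^{1/t}\ \le\ nt-t\,\frac{n}{2s}\,|F|^{-1/t}.$$
Comparing the two bounds as $t\to\infty$ gives $2^b/(2s)\le1+(2b+1)\log_2s$. This is false for large $b$. □

Propositions 3–5 combine to:

**Theorem 2.** *Over three processes, $\log_2|Msg|+O(1)$ control bits per message suffice for all ∃-regular languages. Some ∀-regular language requires $\frac1{12}\log_2|Msg|-\frac12$ bits. For deterministic MPA, no number of bits suffices for all ∀-regular languages.*

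### 4.3 Four or More Processes

With four processes, one connection can be loaded with any amount of hidden information. Fix $s$ different words $\langle1\rangle,\dots,\langle s\rangle\in Msg^+$. A *tagging* of an MSC $M$ over processes 1 and 2 maps its messages to $\{1,\dots,s\}$. Process 1 *announces* tag $i$ by sending $\langle i\rangle$ to process 3 and receiving an answer $a$, which process 3 sends after reading the whole word. Process 2 announces tags to process 4 in the same way.

For taggings $\theta,\theta'$, let $M[\theta,\theta']$ arise from $M$ by inserting an announcement of the message's tag directly before each send and directly after each receive. Process 1 uses $\theta$, and process 2 uses $\theta'$. We call the messages inherited from $M$ the *main* messages. Each $R(u,v)[\theta,\theta']$ is again a round.

*Example 2.* The MSCs $R(a,a)^t[\theta,\theta]$ form a ∀-regular language. In an MPA accepting it, runs for different taggings of $R(a,a)^t$ cannot agree on both the final state and the labels of the main messages. Otherwise Lemma 2 would give an accepted $R(a,a)^t[\theta,\theta']$ with $\theta\ne\theta'$. Hence $s^{2t}\le|Sync|^{2t}|F|$ for all $t$, and $|Sync|\ge s$.

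## 5 Learning with a Fixed Synchronization Alphabet

Following [5, Definitions 4 and 5], a class of MPA, taken up to language equivalence, is *learnable* if it has a *learning setup* $(\Sigma,\mathcal D,\approx,\vdash,obj)$. The first four components specify the family $\mathfrak R$ of regular languages over $\Sigma$ that are contained in a domain $\mathcal D$ and closed under an equivalence $\approx$ and an inference relation $\vdash$. For a given DFA, these three conditions must be decidable in turn, with a witness in case of failure. The map $obj$ is a bijection from $\mathfrak R$ to the equivalence classes, and a member of $obj(L)$ must be computable from $L$.

We write $s\text{-MPA}_\forall$ and $s\text{-MPA}_{\exists B}$ for the classes of ∀-bounded and of ∃B-bounded $s$-MPA.

### 5.1 Learnable Classes

By [5, Propositions 2 and 4], the classes of all ∀-bounded MPA and of all ∃B-bounded MPA have learning setups. They represent a language $\mathcal L$ by $Lin(\mathcal L)$ and $Lin^B(\mathcal L)$, respectively. We keep the first four components and compute $obj$ by Propositions 1–3. This gives:

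**Theorem 3.** *The classes $s\text{-MPA}_\forall$ and $s\text{-MPA}_{\exists B}$ are learnable if $|Proc|=2$ and $s\ge2$, and also if $|Proc|=3$ and $s\ge c\,|Msg|$. In the first case, the deterministic members of $s\text{-MPA}_\forall$ form a learnable class as well.*

### 5.2 Classes without a Learning Setup

A learning setup may represent MPA by words in any way whatever. To exclude all setups, we use a property that they share.

**Lemma 5.** *For every learnable class, some algorithm enumerates members of the class so that every language of the class occurs.*

*Proof:* Go through all DFA over $\Sigma$, decide whether their language is in $\mathfrak R$, and apply $obj$ if it is. □

The next construction extends Example 1. Tags use up the whole synchronization alphabet, so that the processes cannot also agree on which of two behaviors they follow.

**Proposition 6.** *Let $|Msg|\ge2$, and suppose that $s=1$ or $|Proc|\ge4$. From a Turing machine, one can compute a bound $B$ and a ∀-regular, ∀B-bounded language $\mathcal L$ such that:*

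*(a) if the machine does not halt on empty input, then $\mathcal L$ is accepted by an $s$-MPA, which is a product MPA if $s=1$;*

*(b) if it halts, then no ∀-bounded $s$-MPA $\mathcal A$ satisfies $Lin^B(\mathcal L(\mathcal A))=Lin(\mathcal L)$.*

*Proof:* Simulate the Turing machine by a deterministic queue machine with alphabet $\Delta$ and initial queue $u_0\in\Delta^+$. In each step it removes one symbol and, depending on this symbol and its state, changes state and appends a word. It stops exactly when it enters its halting state, which is not initial. We may assume that appended words are nonempty, by using a padding symbol that the machine simply copies.

Add three symbols $\sharp,\flat,\dashv$, and encode all symbols by words over $Msg$ of equal length. Let $\Delta'=\Delta\cup\{\sharp,\flat\}$. A *copy segment* is an MSC
$$R(a_1,a_1)\cdots R(a_m,a_m)\,R(\dashv,\dashv)\qquad(a_i\in\Delta').$$
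A *step segment* is an MSC
$$R(u_0,a_1)\cdots R(u_{k-1},a_k)\cdot R(\sharp\sharp,b_1)\cdots R(\sharp\sharp,b_g)\cdot R(\flat,v_1)\cdots R(\flat,v_h)\cdot R(\dashv,\dashv).$$
Here $g,h\ge0$, $b_i\in\Delta'$ and $v_i\in\Delta'^2$. The symbols $a_1,\dots,a_k\in\Delta$ must lead the finite control to the halting state, and $u_i$ is the word appended on reading $a_i$. They need not be the symbols that are really in the queue.

Let $\mathcal L_0$ be the set of concatenations of segments. For $s\ge2$, use tag words of equal length and put
$$\mathcal L=\{M[\theta,\theta]\mid M\in\mathcal L_0,\ \theta\text{ a tagging of }M\}.$$
For $s=1$, omit the announcements, so that $M[\theta,\theta]=M$. The language $\mathcal L$ is given by a regular set of sequences of rounds and is thus ∀-regular. Choose $B$ such that all $M[\theta,\theta']$ with $M\in\mathcal L_0$ are ∀B-bounded. This is possible because they are built from finitely many rounds.

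*Part (a).* Let $x$ and $y$ be the sequences of a segment on the channels $(1,2)$ and $(2,1)$. A copy segment has $x=y$ and is determined by $x$. A step segment is determined by $x$ and $y$, since $y$ gives $k$ and the $u_i$, and $x$ gives $g$ and $h$.

If a step segment has $x=y$, then $a_i$ is the $i$-th symbol of $u_0\cdots u_{i-1}$ for each $i\le k$. By induction, the $a_i$ are then the symbols that the machine really reads, and it halts. So if it does not halt, no step segment has the channel sequences of a copy segment. Cutting at the symbols $\dashv$ shows that every MSC of $\mathcal L_0$ is then determined by its channel sequences.

Label the main messages in $\mathcal L$ with their tags, and all other messages with 1. Let each process accept the labeled projections of $\mathcal L$ onto it, and let $F$ be the product of the sets of local final states. This $s$-MPA accepts all of $\mathcal L$.

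In any accepted MSC, process 1 behaves as in some $M[\theta,\theta]\in\mathcal L$, and process 2 as in some $M'[\theta',\theta']\in\mathcal L$. The labeled main channel sequences agree, so $M=M'$ and $\theta=\theta'$. The projections onto processes 3 and 4 are determined by their channel sequences, as the tag words have equal length. The accepted MSC is therefore $M[\theta,\theta]$.

*Part (b).* Suppose that the machine halts, and that a ∀B′-bounded $s$-MPA $\mathcal A$ satisfies $Lin^B(\mathcal L(\mathcal A))=Lin(\mathcal L)$. Let $a_1,\dots,a_k$ be the symbols read in the real computation. Take
$$g>B',\qquad h=|u_0\cdots u_{k-1}|-k+g.$$
Then $x$ and $y$ have the same length, and the $b_i$ and $v_i$ can be chosen so that $x=y$. Call this step segment $S$, and let $C$ be the copy segment with the same channel sequences.

In $S$, process 1 has sent at least $i$ symbols before it begins to receive the $i$-th. So taking process 1 from $S$ and process 2 from $C$ gives an MSC $X$. Indeed, the $i$-th echo of process 2 can be scheduled directly before process 1 receives the $i$-th symbol. In this schedule, channel $(1,2)$ holds $h>B'$ symbols once process 1 has received $b_g$.

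Put $t=|F|$ and $M_i=S^iC^{t-i}$ for $0\le i\le t$. These MSCs have the same channel sequences, so we can identify their messages. Let there be $m$ of them. For each of the $(t+1)s^m$ pairs $(i,\theta)$, choose an accepting run on $M_i[\theta,\theta]$. There are at most $ts^m$ combinations of a final state and a labeling of the main messages. Thus two different pairs $(i,\theta)$ and $(j,\theta')$, with $i\ge j$, give the same combination.

Take process 2 (and process 4, if it is used) from the second run, and the other processes from the first. By Lemma 2, $\mathcal A$ accepts
$$(S^jX^{i-j}C^{t-i})[\theta,\theta'].$$
If $i>j$, this MSC is not ∀B′-bounded. If $i=j$, then $\theta\ne\theta'$, so it is ∀B-bounded but not in $\mathcal L$. Both cases are contradictions. □

**Theorem 4.** *Let $|Msg|\ge2$. Then neither the class of ∀-bounded product MPA nor $1\text{-MPA}_\forall$ is learnable. If $|Proc|\ge4$, then $s\text{-MPA}_\forall$ is not learnable for any $s$.*

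*Proof:* Suppose one of these classes is learnable, and let $\mathcal A_0,\mathcal A_1,\dots$ be an enumeration as in Lemma 5. By Kleene's recursion theorem, there is a Turing machine that does the following. It applies Proposition 6 to its own description and obtains $\mathcal L$ and $B$. It then searches for an $i$ with $Lin^B(\mathcal L(\mathcal A_i))=Lin(\mathcal L)$ and halts when it finds one. Each such test compares two finite automata and is decidable.

Every $\mathcal A_i$ is ∀-bounded, so the machine cannot halt, by Proposition 6(b). By part (a), $\mathcal L$ is then a language of the class. Hence $\mathcal L=\mathcal L(\mathcal A_i)$ for some $i$, and the machine halts, a contradiction. □

*Remark.* For product MPA, the assumption $|Msg|\ge2$ is necessary. Consider the candidate setup of [5, Section 5.6]. Its only missing ingredient is a test of whether the product MPA formed from the projections of a ∀-regular language $\mathcal L$ accepts an MSC outside $\mathcal L$. If $|Msg|=1$, channels are counters, and this is a Petri net reachability problem (compare [16]). It is decidable [14], and a witness can then be found by search. The same product MPA serves as $obj$. Thus ∀-bounded product MPA are learnable exactly when $|Msg|=1$.

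## 6 Conclusion and Future Work

For two processes, the header of a learned protocol can be fixed in advance at one bit. With at least two message contents, this bit separates a class that has no learning setup from one that is learnable and implements every ∀-regular language. Three processes still admit a fixed header, at the price of nondeterminism. From four processes on, a fixed header neither covers all regular languages nor, given two message contents, yields a learnable class.

Some questions remain. For three processes, the optimal synchronization alphabet has size between $\Omega(|Msg|^{1/12})$ and $O(|Msg|)$, and we have not determined whether $s\text{-MPA}_\forall$ is learnable for $2\le s<c\,|Msg|$. Moreover, our implementations use global final states and may deadlock, as the general model of [5] allows. We have not determined how many control bits deadlock-free implementations need.
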